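# Whole-Sequence Stationarity without Constraint Qualifications for a Trust-Region Algorithm on Definable Equality Constrained Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** El-Alem's convergence theorem for rank-deficient equality constraints asserts that the residual $\|Z_k^T\nabla f_k\|+\|\nabla C_kC_k\|$ has lower limit zero. We modify his trust-region algorithm and study the whole sequence of residuals, under the usual boundedness and Lipschitz assumptions and with no constraint qualification.

Suppose that the data are definable in an o-minimal structure and that the iterates are bounded, a setting that covers polynomial and real analytic problems. Then the residual is $O(k^{-1/4})$ at every iterate and every trial point. The constant depends on the problem and on the run, but the exponent does not. With Lipschitz Hessians, a cubic Newton variant gives $O(k^{-1/2})$. For semialgebraic data, the residual of the trust-region algorithm tends to zero even if the iterates are unbounded.

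We also prove two negative results. For $C^\infty$ data, no deterministic method can guarantee that the residual and the constraint violation both tend to zero along its evaluation points. For the unmodified algorithm, even the lower limit can be positive on an infeasible polynomial problem.

**Key Words.** Equality constraints, trust regions, rank deficiency, last-iterate convergence, o-minimal structures.

## 1 Introduction

We are concerned with the problem

$$\text{(EQ)}\qquad \min f(x)\quad\text{s.t.}\quad C(x)=0,$$

where $f:\mathbb R^n\to\mathbb R$ and $C:\mathbb R^n\to\mathbb R^m$ are continuously differentiable. The $n\times m$ matrix $\nabla C(x)$ of constraint gradients may have any rank. Let the columns of $Z(x)$ be an orthonormal basis of the null space of $\nabla C(x)^T$, and define the residual

$$\chi(x)=\|Z(x)^T\nabla f(x)\|+\|\nabla C(x)C(x)\|.\tag{1}$$

El-Alem (Ref. 1) combined the steps of Byrd and Omojokun (Ref. 2) with a quadratic penalty merit function. His main result, Theorem 5.8 of Ref. 1, states that $\liminf\chi(x_k)=0$ without linear independence.

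Later theories for rank-deficient problems (Refs. 3–4) allow degenerate or infeasible stationary points as alternative outcomes. The bounds of O'Neill and Tang (Ref. 5) control the Lagrangian gradient only if the merit parameter does not degenerate. Other complexity bounds need no constraint qualification (Refs. 6–8). In particular, the result of Cao et al. (Ref. 8), applied to $f$ and $\|C\|^2$, gives a point with $\chi\le\varepsilon$ in $O(\varepsilon^{-4})$ steps. These bounds concern one good iterate and say nothing about the later ones.

Results on the whole sequence usually rest on the Kurdyka–Łojasiewicz inequality (Ref. 9). Those of Refs. 10–11 assume a constraint qualification, and their rates depend on a Łojasiewicz exponent. Related work treats vanishing smoothing parameters (Ref. 12) and exact paths of critical points (Ref. 13). Convergence of the iterates would not settle our question, because $\chi$ is discontinuous where the rank changes. In Section 6.1, the iterates converge geometrically while $\chi$ stays away from zero.

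Our aim is to replace the lower limit by a limit, with a rate. We change the normal subproblem, the cap on the radius, and the penalty update of Ref. 1. Under boundedness and Lipschitz assumptions weaker than those of Ref. 1, we prove the following for the new algorithm.

* The lower limit of $\chi(x_k)$ is zero (Theorem 5.4).
* If the data are definable and the iterates are bounded, then $\chi(x_k)=O(k^{-1/4})$ (Theorem 5.8).
* If the data are definable in a polynomially bounded structure, then $\chi(x_k)\to0$ even for unbounded iterates (Theorem 5.8).

The last two statements also hold at the rejected trial points, so they do not come from discarding bad points. We know of no earlier rate for the whole sequence of residuals that needs no constraint qualification and has an exponent independent of the problem.

The proof does not use a Łojasiewicz inequality. The nearly critical values of the merit function lie in finitely many thin bands, and our penalty update cannot carry the merit value into a higher band. That nearly critical values form a small set is Yomdin's quantitative Sard principle (Ref. 14). Estimating them along definable curves follows Kurdyka (Ref. 9), and the weight used at infinity is that of Ref. 15. Raising the penalty at approximately stationary points is classical (Ref. 16). Our contribution is the trapping argument of Lemmas 5.6–5.7 and its consequences.

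Norms are Euclidean. We write $g=\|C\|^2$, so that $\nabla g=2\nabla C\,C$. A subscript $k$ denotes evaluation at $x_k$, and $\nabla$ always refers to $x$. The letter $c$ denotes positive constants that do not depend on $k$ or on the penalty parameter and may change from line to line.

Sections 2 and 3 describe the algorithm, and Section 4 lists the assumptions. The convergence theory is in Section 5 and the negative results are in Section 6. Section 7 closes the paper.

## 2 Description of the Algorithm

We keep the merit function of Ref. 1,

$$\Phi(x,r)=f(x)+r\,g(x),\qquad r\ge1.\tag{2}$$

Put $\gamma_k=\|\nabla\Phi(x_k,r_k)\|$. Given a symmetric matrix $H_k$, the change in the merit function is modeled by

$$Q_k(s)=\nabla f_k^Ts+\tfrac12s^TH_ks+r_k\big(\|C_k+\nabla C_k^Ts\|^2-\|C_k\|^2\big).\tag{3}$$

This quadratic has gradient $\nabla\Phi(x_k,r_k)$ at $s=0$ and Hessian $H_k+2r_k\nabla C_k\nabla C_k^T$.

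### 2.1 Computing a Trial Step

Let $\Delta_k$ be the trust-region radius, fix $b>0$, and set

$$\delta_k=\min\{\Delta_k,\ b\gamma_k/r_k\},\qquad a_k=\|(I-Z_kZ_k^T)\nabla\Phi(x_k,r_k)\|.\tag{4}$$

The normal component $v_k$ comes from

$$\min Q_k(v)\quad\text{s.t.}\quad v\in\operatorname{range}\nabla C_k,\quad \|v\|\le\min\{\delta_k/2,\ a_k/(1+\|H_k\|)\}.\tag{5}$$

After division by $r_k$, this objective is the least-squares objective of Byrd and Omojokun plus the model of $f$ with weight $1/r_k$. The tangential subproblem is theirs:

$$\min\ (\nabla f_k+H_kv_k)^TZ_ku+\tfrac12u^TZ_k^TH_kZ_ku\quad\text{s.t.}\quad\|u\|^2\le\delta_k^2-\|v_k\|^2.\tag{6}$$

**Algorithm 2.1.**

*Step 1.* Find a feasible point $v_k$ of (5) that is at least as good as its Cauchy point.

*Step 2.* Find a feasible point $u_k$ of (6) that is at least as good as its Cauchy point.

*Step 3.* Set $s_k=v_k+Z_ku_k$.

The two components are orthogonal, so $\|s_k\|\le\delta_k$.

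### 2.2 Testing a Trial Step and Updating the Radius

The actual and predicted reductions are

$$A_k=\Phi(x_k,r_k)-\Phi(x_k+s_k,r_k),\qquad P_k=-Q_k(s_k).\tag{7}$$

The radius update is that of Ref. 1.

**Algorithm 2.2.** Fix $0<\alpha_1<1<\alpha_2$, $0<\eta_1<\eta_2<1$, and $0<\Delta_{\min}\le\Delta_{\max}$.

* If $A_k<\eta_1P_k$, reject the step and set $\Delta_k=\alpha_1\|s_k\|$.
* If $\eta_1P_k\le A_k<\eta_2P_k$, accept it and set $\Delta_{k+1}=\max\{\Delta_k,\Delta_{\min}\}$.
* Otherwise, accept it and set $\Delta_{k+1}=\min\{\Delta_{\max},\max\{\Delta_{\min},\alpha_2\Delta_k\}\}$.

### 2.3 Penalty Parameter

The parameter is updated once per iteration, before any trial step. Let $w(x)=1+\|x-x_0\|$. We take $\kappa=3$ everywhere except in Theorem 5.9, where $\kappa=2$.

**Algorithm 2.3.** With $r_{-1}=1$, set

$$r_k=\min\{r\ge r_{k-1}:\ w_k\|\nabla f_k+r\nabla g_k\|\ge r^{-\kappa}\}.\tag{8}$$

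If $\chi(x_k)>0$, then $\nabla f_k$ and $\nabla g_k$ are not both zero, so the minimum exists. It is either $r_{k-1}$ or a root of a scalar polynomial, and it costs no new evaluations. At every iteration,

$$w_k\gamma_k\ge r_k^{-\kappa}.\tag{9}$$

Call $k$ a *penalty iteration* if $r_k>r_{k-1}$. By minimality and continuity, a penalty iteration satisfies

$$w_k\|\nabla\Phi(x_k,r)\|\le r^{-\kappa}\qquad\text{for all }r\in[r_{k-1},r_k].\tag{10}$$

### 2.4 Multipliers and Termination

The multiplier estimate is $\lambda_k=2r_kC_k$, for which $\gamma_k=\|\nabla f_k+\nabla C_k\lambda_k\|$. Since $Z^T\nabla f=Z^T\nabla\Phi$ and $2r\nabla C\,C=\nabla\Phi-\nabla f$, we have

$$\chi(x)\le\tfrac32\|\nabla\Phi(x,r)\|+\frac{\|\nabla f(x)\|}{2r}\qquad(r\ge1).\tag{11}$$

In practice one stops when $\chi(x_k)$ is below a tolerance. For the analysis we stop only if $\chi(x_k)=0$, and we consider runs that do not stop.

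## 3 Trust-Region Algorithm

The components above are assembled as follows.

**Algorithm 3.1.**

*Step 0.* Choose $x_0$, the constants of Section 2, and $\Delta_0\in[\Delta_{\min},\Delta_{\max}]$. Set $k=0$.

*Step 1.* If $\chi(x_k)=0$, stop.

*Step 2.* Obtain $r_k$ from Algorithm 2.3 with $\kappa=3$, and choose $H_k$.

*Step 3.* Obtain $s_k$ from Algorithm 2.1.

*Step 4.* Apply Algorithm 2.2. After a rejection, return to Step 3. After an acceptance, set $x_{k+1}=x_k+s_k$, increase $k$ by one, and return to Step 1.

## 4 Global Assumptions

Let $\Omega$ be an open convex set containing all iterates and trial points.

**(A1)** $f$ and $C$ are continuously differentiable on $\Omega$.

**(A2)** $f$, $\nabla f$, $C$, and $\nabla C$ are bounded on $\Omega$, and $\nabla f$ and $\nabla C$ are Lipschitz there.

**(A3)** $\|H_k\|\le b_0r_k$ for some constant $b_0$.

These follow from the assumptions of Ref. 1, which require bounded second derivatives and bounded $H_k$. For the whole sequence we add one assumption.

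**(A4)** On some open set $U$ containing the iterates, $f$ and $C$ are continuously differentiable and definable in an o-minimal structure on the real field. Moreover, either **(a)** the iterates are bounded, or **(b)** the structure is polynomially bounded.

An o-minimal structure is a family of sets that contains the semialgebraic sets and is closed under Boolean operations, products, and projections, and whose subsets of $\mathbb R$ are finite unions of points and intervals. A map is definable if its graph belongs to the family. The structure is polynomially bounded if every definable function of one variable is $O(r^p)$ as $r\to\infty$, for some $p$.

Semialgebraic data satisfy (A4)(b). If the iterates are bounded, then (A4)(a) holds for data that are real analytic near the closure of the set of iterates. It also holds for $C^1$ data built from semialgebraic functions, $\exp$, and $\log$ (Ref. 17). Nothing is assumed about the rank of $\nabla C$, the existence of multipliers, or feasibility.

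Derivatives, images, closures, and suprema of definable objects are definable. We also use three standard facts (Refs. 17–18).

* **Monotonicity.** A definable function on a half-line is $C^1$ and monotone for large arguments.
* **Choice.** A definable family of nonempty sets has a definable selection.
* **Cell decomposition.** Given finitely many definable sets and maps in the $(r,v)$-plane, the plane splits into finitely many cells such that each set is a union of cells and each map is $C^1$ on the open cells in its domain. For large $r$, the cells are the graphs of finitely many ordered continuous definable functions of $r$ and the open regions that these graphs delimit.

## 5 Global Convergence Results

The first three lemmas follow the usual trust-region pattern, but keep track of the dependence on $r_k$. Put $\beta_k=1+\|H_k\|+2r_k\|\nabla C_k\|^2$. Under (A1)–(A3) there are constants $b_1$ and $L$ such that $\beta_k\le b_1r_k$ and $\nabla\Phi(\cdot,r)$ is $Lr$-Lipschitz on $\Omega$.

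**Lemma 5.1.** Assume (A1)–(A3). Every trial step satisfies

$$P_k\ge\frac{\gamma_k}{18}\min\Big\{\delta_k,\frac{\gamma_k}{b_1r_k}\Big\}.\tag{12}$$

*Proof.* For a quadratic with gradient norm $a$ and Hessian norm at most $\beta$, the Cauchy point in a ball of radius $d$ gives a decrease of at least $\frac a2\min\{d,a/\beta\}$ (Ref. 19, Section 6.3).

The objective of (6) equals $Q_k(v_k+Z_ku)-Q_k(v_k)$, and its radius is at least $\delta_k/2$. With $t_k=\|Z_k^T(\nabla f_k+H_kv_k)\|$, we obtain

$$P_k\ge\frac{a_k}2\min\Big\{\frac{\delta_k}2,\frac{a_k}{\beta_k}\Big\}+\frac{t_k}2\min\Big\{\frac{\delta_k}2,\frac{t_k}{\beta_k}\Big\}.$$

By (5), $\|H_kv_k\|\le a_k$. Hence $\gamma_k\le a_k+\|Z_k^T\nabla f_k\|\le2a_k+t_k$. One of $a_k$ and $t_k$ is therefore at least $\gamma_k/3$, which gives (12). ∎

The next lemma bounds the error of the model.

**Lemma 5.2.** Assume (A1)–(A3). Then $|A_k-P_k|\le b_2r_k\|s_k\|^2$, where $b_2=(L+b_1)/2$.

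*Proof.* The numbers $A_k$ and $P_k$ differ from $-\nabla\Phi(x_k,r_k)^Ts_k$ by at most $Lr_k\|s_k\|^2/2$ and $\beta_k\|s_k\|^2/2$, respectively. ∎

It follows that the algorithm is well defined.

**Lemma 5.3.** Assume (A1)–(A3). The number of trials in an iteration is bounded independently of $k$. There is $b_3>0$ such that every accepted step satisfies

$$A_k\ge b_3\gamma_k^2/r_k.\tag{13}$$

*Proof.* By (9), $\gamma_k>0$, so $P_k>0$ and $s_k\neq0$. By Lemmas 5.1–5.2, a rejected step satisfies

$$(1-\eta_1)\frac{\gamma_k}{18}\min\Big\{\|s_k\|,\frac{\gamma_k}{b_1r_k}\Big\}\le b_2r_k\|s_k\|^2.$$

Hence $\|s_k\|\ge c\gamma_k/r_k$. The first value of $\delta_k$ is at most $b\gamma_k/r_k$, and each rejection multiplies it by at most $\alpha_1$. This bounds the number of trials.

At the accepted trial, $\delta_k\ge\min\{\Delta_{\min},\,b\gamma_k/r_k,\,\alpha_1c\gamma_k/r_k\}$. The ratio $\gamma_k/r_k$ is bounded by (A2), so $\delta_k$ is at least a fixed multiple of $\gamma_k/r_k$. Now (13) follows from (12) and $A_k\ge\eta_1P_k$. ∎

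From here on, $A_k$ refers to the accepted step. The following theorem gives the conclusions of Theorems 5.7 and 5.8 of Ref. 1 for Algorithm 3.1. It does not need (A4).

**Theorem 5.4.** Assume (A1)–(A3). Then $r_k\to\infty$, $\|\nabla C_kC_k\|\to0$, and $\liminf\chi(x_k)=0$.

*Proof.* Let $f_{\rm low}$ be a lower bound for $f$ on $\Omega$, and put $\Psi_k=g_k+(f_k-f_{\rm low})/r_k\ge0$. Because $r_{k+1}\ge r_k$,

$$\Psi_{k+1}\le\Psi_k-A_k/r_k.\tag{14}$$

With (13), this gives $\sum(\gamma_k/r_k)^2<\infty$.

Suppose that $r_k$ is bounded. Then $\sum\gamma_k^2<\infty$. Since $\|s_k\|\le b\gamma_k$, the Cauchy–Schwarz inequality gives $w_k\le c\sqrt{k+1}$. By (9), $\gamma_k\ge c/\sqrt{k+1}$, which contradicts square summability. Thus $r_k\to\infty$.

It follows that $\|\nabla g_k\|\le(\gamma_k+\|\nabla f_k\|)/r_k\to0$. There are infinitely many penalty iterations, and $\chi(x_k)\to0$ along them by (10) and (11). ∎

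We turn to the iterations between the penalty iterations. Under (A2) and (A4), we may shrink $U$, keeping it open and definable, so that $f$ and $g$ are bounded on it. In case (a) we also make $U$ bounded. Define

$$N_r=\{x\in U:\ w(x)\|\nabla\Phi(x,r)\|\le r^{-\kappa}\},\qquad E_r=\{\Phi(x,r):x\in N_r\}.$$

Let $\omega(r)=r^{-\kappa}$ in case (a), and $\omega(r)=r^{-\kappa}\log r$ otherwise. The next lemma shows that the sets $E_r$ form finitely many thin bands.

**Lemma 5.5.** Assume (A1), (A2), and (A4), and let $\kappa\in\{2,3\}$. There are $R>1$ and continuous definable functions

$$\ell_1\le h_1<\ell_2\le h_2<\dots<\ell_J\le h_J\quad\text{on }[R,\infty)$$

such that the closure of $E_r$ is $\bigcup_i[\ell_i(r),h_i(r)]$, and $h_i(r)-\ell_i(r)\le c\,\omega(r)$ for every $i$.

*Proof.* The set $\{(r,v):v\in\operatorname{cl}E_r\}$ is definable and has compact fibers. Decomposing it into cells and merging adjacent cells gives the functions $\ell_i$ and $h_i$. Taking the closure adds only finitely many points to $E_r$. It therefore suffices to bound the length of $E_r$.

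For $v\in E_r$, choose definably a point $\xi(r,v)\in N_r$ with $\Phi(\xi(r,v),r)=v$. Decompose $\{(r,v):v\in E_r\}$ into cells so that, on each open cell, $\xi$ is $C^1$ and each component of $\partial_v\xi$ has constant sign. For large $r$, the set $E_r$ then consists of finitely many points and a fixed number of intervals $(v^-(r),v^+(r))$, the fibers of the open cells.

On such an interval, differentiate $\Phi(\xi,r)=v$ with respect to $v$. Writing $e=\xi-x_0$, we get

$$1=\nabla\Phi(\xi,r)^T\partial_v\xi\le r^{-\kappa}\frac{\|\partial_v\xi\|}{w(\xi)}\le r^{-\kappa}\sum_{j=1}^n\frac{|\partial_ve_j|}{1+|e_j|}.$$

Let $v_1(r)<v_2(r)$ divide the interval into three equal parts. Each $e_j$ is monotone in $v$, so integration over $[v_1,v_2]$ yields

$$\tfrac13\big(v^+(r)-v^-(r)\big)\le n\,r^{-\kappa}\big[\log w(\xi(r,v_1(r)))+\log w(\xi(r,v_2(r)))\big].$$

In case (a), the bracket is bounded. In case (b), the two functions $r\mapsto w(\xi(r,v_i(r)))$ are definable, so the bracket is $O(\log r)$. Summing over the intervals completes the proof. ∎

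The next two lemmas use nothing about the steps except that they do not increase the merit function. The first shows that the penalty iterations settle in one band.

**Lemma 5.6.** Assume (A1), (A2), and (A4). Let $r_k$ be given by (8) with $\kappa\in\{2,3\}$, and suppose that $A_k\ge0$ for all $k$ and that $r_k\to\infty$. Then there is one band $[\ell,h]=[\ell_i,h_i]$ such that every sufficiently late penalty iteration $k$ satisfies

$$x_k\in N_r\quad\text{and}\quad \ell(r)\le\Phi(x_k,r)\le h(r)\qquad\text{for all }r\in[r_{k-1},r_k].\tag{15}$$

Furthermore, $A_k\le c\,\omega(r_k)$ for all large $k$.

*Proof.* Let $k$ be a penalty iteration with $r_{k-1}\ge R$. By (10), $x_k\in N_r$ for all $r\in[r_{k-1},r_k]$. This interval is therefore covered by the sets

$$\{r\ge R:\ \ell_i(r)\le\Phi(x_k,r)\le h_i(r)\},\qquad i=1,\dots,J.$$

They are closed and disjoint. By connectedness, the interval lies in one of them, whose index we call $i(k)$.

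Let $k'$ be the next penalty iteration. Then $r_l=r_k$ for $k\le l<k'$, so

$$\Phi(x_k,r_k)-\Phi(x_{k'},r_k)=\sum_{l=k}^{k'-1}A_l\ge0.\tag{16}$$

At the parameter value $r_k=r_{k'-1}$, the two merit values in (16) lie in the bands $i(k)$ and $i(k')$. Hence $i(k')\le i(k)$. A nonincreasing sequence of positive integers is eventually constant, which proves (15).

Once the index is constant, the left side of (16) is at most $h(r_k)-\ell(r_k)\le c\,\omega(r_k)$. The same bound then holds for each term on the right. ∎

For bounded iterates, a bound of the same order holds for the sum of all remaining reductions.

**Lemma 5.7.** Under the hypotheses of Lemma 5.6, in case (a), $\sum_{l\ge k}A_l\le c\,r_k^{-\kappa}$ for all large $k$.

*Proof.* For $r\ge R$, let $M_r=\{x\in N_r:\ell(r)\le\Phi(x,r)\le h(r)\}$. These sets are nonempty and form a definable family. Choose definably $z(r)\in M_r$ such that

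$$g(z(r))\ge\sup_{M_r}g-r^{-\kappa-1}.$$

For large $r$, the curve $z$ is $C^1$ with bounded monotone components, so it has finite length $\Lambda$. Put $\varphi(r)=\Phi(z(r),r)$. Then

$$\varphi'(r)=g(z(r))+\nabla\Phi(z(r),r)^Tz'(r)\ge\sup_{M_r}g-r^{-\kappa-1}-r^{-\kappa}\|z'(r)\|.$$

If $l$ is a late penalty iteration, then $x_l\in M_r$ for all $r\in[r_{l-1},r_l]$ by (15). Consequently,

$$(r_l-r_{l-1})g_l\le\varphi(r_l)-\varphi(r_{l-1})+\int_{r_{l-1}}^{r_l}\big(r^{-\kappa-1}+r^{-\kappa}\|z'(r)\|\big)\,dr.\tag{17}$$

At the other iterations, both sides of (17) vanish.

Take late penalty iterations $k<k'$, not necessarily consecutive, and put $\bar r=r_{k'-1}$. By (7) and (17),

$$\begin{aligned}\sum_{l=k}^{k'-1}A_l&=\Phi(x_k,r_k)-\Phi(x_{k'},\bar r)+\sum_{l=k+1}^{k'-1}(r_l-r_{l-1})g_l\\&\le[\Phi(x_k,r_k)-\varphi(r_k)]+[\varphi(\bar r)-\Phi(x_{k'},\bar r)]+(1+\Lambda)r_k^{-\kappa}.\end{aligned}$$

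Each bracket is a difference of two values in the same band. By Lemma 5.5, each is at most $c\,r_k^{-\kappa}$. Letting $k'\to\infty$ proves the claim for penalty iterations. For any other large $k$, apply it to the preceding penalty iteration, which has the same parameter. ∎

We can now prove the main result.

**Theorem 5.8.** Assume (A1)–(A4), and let $\bar\chi_k$ be the largest value of $\chi$ over $x_k$ and all trial points of iteration $k$ of Algorithm 3.1. Then

$$\lim_{k\to\infty}\big(\bar\chi_k+\|\nabla f_k+\nabla C_k\lambda_k\|\big)=0.$$

If the iterates are bounded, there is a constant $c$, depending on the problem and on the run, such that

$$\bar\chi_k+\|\nabla f_k+\nabla C_k\lambda_k\|\le c\,k^{-1/4}\qquad\text{for all }k\ge1.$$

*Proof.* By Theorem 5.4, Lemma 5.6 applies with $\kappa=3$. Together with (13), it gives

$$\gamma_k^2\le c\,r_k\,\omega(r_k)\qquad\text{for large }k.\tag{18}$$

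The right side is $O(r_k^{-2}\log r_k)$, so $\gamma_k\to0$. Every trial step $s$ has $\|s\|\le b\gamma_k/r_k$, and hence $\|\nabla\Phi(x_k+s,r_k)\|\le(1+Lb)\gamma_k$. By (11), $\bar\chi_k\le c(\gamma_k+1/r_k)$. This proves the first statement.

Now let the iterates be bounded. Then (18) reads $\gamma_k\le c/r_k$, so

$$\bar\chi_k+\gamma_k\le c/r_k.\tag{19}$$

It remains to bound $r_k$ from below. Since $w_l$ is bounded, (9) and (13) give $A_l\ge c\,r_l^{-7}$ for all $l$.

Let $n_j$ be the number of indices $l$ with $2^j\le r_l<2^{j+1}$. It is finite because $r_l\to\infty$. If $j$ is large and $n_j>0$, apply Lemma 5.7 at the first of these indices. We get $n_j2^{-7(j+1)}\le c\,2^{-3j}$, that is, $n_j\le c\,2^{4j}$. Therefore

$$k\le\sum_{j:\,2^j\le r_k}n_j\le c\,r_k^4,$$

and (19) gives the rate. ∎

By Lemma 5.3, the rate is unchanged if $k$ counts evaluations instead of iterations. With second derivatives, the same lemmas give a better exponent.

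**Theorem 5.9.** Let $r_k$ be given by (8) with $\kappa=2$, and let $x_{k+1}=x_k+s_k$, where $s_k$ globally minimizes

$$\nabla\Phi(x_k,r_k)^Ts+\tfrac12s^T\nabla^2\Phi(x_k,r_k)s+\tfrac16L_2r_k\|s\|^3.$$

Assume (A1), (A2), and (A4)(a). Assume also that $f$ and $g$ have Lipschitz Hessians on $\Omega$, with constants whose sum is at most $L_2>0$. Then $\chi(x_k)=O(k^{-1/2})$.

*Proof.* Put $\gamma_k^+=\|\nabla\Phi(x_{k+1},r_k)\|$. The Hessian of $\Phi(\cdot,r_k)$ is $L_2r_k$-Lipschitz. The estimates of Nesterov and Polyak (Ref. 20, Lemmas 3–4) then give $\gamma_k^+\le L_2r_k\|s_k\|^2$ and $A_k\ge L_2r_k\|s_k\|^3/12$. Hence

$$A_k\ge c\,r_k^{-1/2}(\gamma_k^+)^{3/2}.\tag{20}$$

We distinguish two kinds of iterations. In the first kind, $w_{k+1}\gamma_k^+\ge r_k^{-2}/2$, and (20) gives $A_k\ge c\,r_k^{-7/2}$.

In the second kind, $w_{k+1}\gamma_k^+<r_k^{-2}/2$. Then $\|\nabla g_{k+1}\|\le c/r_k$, and (9) gives

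$$r_{k+1}^{-2}\le\tfrac12r_k^{-2}+c\,(r_{k+1}-r_k)/r_k.$$

Either $r_{k+1}^2\ge\frac43r_k^2$, or this inequality bounds $r_k(r_{k+1}-r_k)$ away from zero. In both cases $r_{k+1}^2-r_k^2\ge c$.

If $r_k$ were bounded, both kinds would be finite in number, the first by (14). So $r_k\to\infty$, and Lemmas 5.6–5.7 apply. Among the first $k$ iterations, $O(r_k^2)$ are of the second kind. Counting as in Theorem 5.8, $O(r_k^{3/2})$ are of the first kind. Thus $k\le c\,r_k^2$.

Finally, (20) and $A_k\le c\,r_k^{-2}$ give $\gamma_k^+\le c/r_k$. By (11), $\chi(x_{k+1})\le c/r_k\le c\,k^{-1/2}$. ∎

## 6 Two Negative Results

### 6.1 The Unmodified Algorithm

We first show that the algorithm of Ref. 1 has to be changed. Its normal step minimizes $\|C_k+\nabla C_k^Tv\|$ within the radius $\min\{\tau\Delta_k,b\|\nabla C_kC_k\|\}$. Its tangential step solves (6) with $\delta_k=\Delta_k$.

Its penalty parameter starts at $1$. Put $D=\|C_k\|^2-\|C_k+\nabla C_k^Ts_k\|^2$. When $H_k=0$, the parameter $r$ is replaced by $2\nabla f_k^Ts_k/D+\rho$ whenever $P_k\le rD/2$. After this update,

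$$P_k\ge rD/2\ge\nabla f_k^Ts_k.\tag{21}$$

**Proposition 6.1.** For $x=(p,q)\in\mathbb R^2$ and $\mu=2^{-7}$, let

$$f=-\mu(p+q),\qquad C=1+2p^2+3pq+2q^2.$$

Run the algorithm of Ref. 1 from $(2^{-10},0)$ with $H_k=0$, $\tau=4/5$, $b\ge10$, $\alpha_1=1/2$, $\eta_1=1/4$, $0<\rho\le0.01$, $\Delta_0=\Delta_{\min}=\Delta_{\max}=1$, and a stopping tolerance below $\mu/5$. Then $x_k=(2^{-10-k},0)$ and $\|Z_k^T\nabla f_k\|=\mu/5$ for all $k$.

*Proof.* Suppose that an iteration starts at $(t,0)$, where $t=2^{-10-k}$, with radius $1$ and with $\sigma:=rt/\mu\in[0.12,0.26]$. This holds for $k=0$.

At this point $\nabla C=5t\nu$ with $\nu=(4,3)/5$. We take $Z=(-3,4)/5$, so that $Z^T\nabla f=-\mu/5$. The trial step for radius $\Delta\le1$ is

$$s=-a\nu+\sqrt{\Delta^2-a^2}\,Z,\qquad a=\min\{4\Delta/5,\ 5bt(1+2t^2)\}.$$

Since $\|s\|=\Delta$, the radii tried are $1,\frac12,\frac14,\dots$. Direct calculation gives

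$$-\mu\Delta/5\le\nabla f^Ts\le5\mu a/4,\qquad0.998\le D/(10ta)\le1.001.$$

Because $\mu/t\ge8$, every penalty update keeps $\sigma$ in $[0.12,0.26]$.

If $a<4\Delta/5$, then $\Delta>62t$. Since $C(x)\ge1+\|x\|^2/2$, the step increases $C^2$ by at least $(\Delta-t)^2-4t^2\ge\Delta^2/2$. Hence $A_k\le\mu\Delta/5-r\Delta^2/2<0$, and the step is rejected.

If $a=4\Delta/5$, then $s=(-\Delta,0)$ and $\nabla f^Ts=\mu\Delta$. By (21), $\sigma\ge0.249$. There are three cases.

* For $\Delta\ge2t$, $f$ increases and $C$ does not decrease. The step is rejected.
* For $\Delta=t$, we have $A_k=\mu t(4\sigma(1+t^2)-1)\le0.05\mu t$, while $P_k\ge\mu t$ by (21). The step is rejected.
* For $\Delta=t/2$, we have $A_k\ge\mu t(3\sigma-\frac12)\ge0.24\mu t$ and $P_k\le\mu t(4.004\sigma-\frac12)\le0.55\mu t$. The step is accepted.

The next iteration starts at $(t/2,0)$ with radius $1$ and $\sigma\in[0.124,0.13]$. This completes the induction. ∎

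The assumptions of Ref. 1 hold on a ball, and that paper allows infeasible limits. Its Lemma 5.5, on boundedness of the penalty parameter, and its Theorem 5.8 therefore fail as stated. Our proofs use neither result.

### 6.2 Infinitely Differentiable Data

We now show that definability cannot be replaced by smoothness. Fix $f(x)=\|x\|^2/2$ on $\mathbb R^2$. Let $\mathcal C$ be the class of $C^\infty$ functions $C:\mathbb R^2\to\mathbb R$ with the following properties:

* $C$ vanishes exactly on the unit circle;
* $\nabla C$ vanishes exactly on that circle and at the origin;
* $C(0)=-1$, and $C(x)\ge1$ for $\|x\|^2\ge2$.

A *deterministic method* generates points $z_0,z_1,\dots$, each determined by the values of $C$ and all its derivatives at the earlier points. The proof below uses a resisting oracle, in the manner of Ref. 21.

**Theorem 6.2.** For every deterministic method there is $C\in\mathcal C$ such that $\limsup_k\big(\chi(z_k)+|C(z_k)|\big)>0$.

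*Proof. Step 1: barriers around the circle.* Let $\zeta$ be a smooth cutoff that equals $1$ on $[-2,2]$ and has support in $(-3,3)$. Put

$$V(p,q)=q+\mu\,\zeta(q)(\sin2p-4q\cos p),$$

with $\mu>0$ so small that $\frac12\le\partial_qV\le\frac32$. When $|q-\sin p|\le\frac14$,

$$\partial_pV=2\mu+4\mu(q-\sin p)\sin p\ge\mu.\tag{22}$$

Use the coordinates $y=\|x\|^2-1$ and the polar angle $\theta$. For $\epsilon=2^{-j}$, $j\ge5$, and $\bar y=\pm10\epsilon$, the layers $|y-\bar y|\le3\epsilon$ are disjoint. On each layer set

$$Y=\bar y+\epsilon V\big(\theta/\epsilon,(y-\bar y)/\epsilon\big),$$

and set $Y=y$ elsewhere. Then $Y$ has the sign of $y$, and $|y|/2\le|Y|\le2|y|$. Near the circle, its derivatives of order $i\ge1$ are $O(|y|^{1-i})$.

Define $C^0=\operatorname{sign}(Y)\exp(1-Y^{-2})$, with value zero on the circle. Each derivative of $C^0$ is $O(|y|^N)$ for every $N$, and $C^0\in\mathcal C$.

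Call the sets $|y-\bar y-\epsilon\sin(\theta/\epsilon)|\le\epsilon/4$ *barriers*. By (22), the angle between $\nabla C^0$ and the radial line is bounded away from zero on all barriers. Since $\nabla f$ is radial, $\chi$ is bounded away from zero on them. On the circle, $\chi=1$.

*Step 2: one modification.* Suppose that the method achieves $\chi(z_k)+|C(z_k)|\to0$ for every $C\in\mathcal C$. Let $C^{i-1}\in\mathcal C$ agree with $C^0$ outside finitely many closed discs that miss the circle, and run the method on $C^{i-1}$.

Then $y(z_k)\to0$, and only finitely many terms $z_k$ lie on the circle or in barriers. So the barriers with small $\epsilon$ contain no $z_k$. One side of the circle contains infinitely many $z_k$. For small $\epsilon$, let $k_i$ be the first index for which $z_{k_i}$ lies strictly between the circle and the corresponding barrier on that side. Put $d=|y(z_{k_i})|$, so that $0<d<11\epsilon$.

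Every earlier point lies on or across the circle, or beyond the barrier. Near the circle, $y$ and $y-\epsilon\sin(\theta/\epsilon)$ have gradients bounded independently of $\epsilon$. Hence there is an absolute constant $c_0>0$ such that the closed disc $D_i$ with center $z_{k_i}$ and radius $c_0d$ contains no earlier point and lies in $\{d/2\le|y|\le2d\}$.

As $\epsilon\to0$, we have $k_i\to\infty$. Choose $\epsilon$ so small that $k_i>k_{i-1}$ (with $k_0=0$), $d<1/i$, $D_i$ misses the previous discs, $\|z_{k_i}\|\ge0.9$, and $\chi(z_{k_i})\le\frac12$.

Let $T_i$ rotate each point $x$ about $z_{k_i}$ through the angle $\frac\pi2\zeta\big(3\|x-z_{k_i}\|/(c_0d)\big)$. This is a diffeomorphism that equals the identity outside $D_i$. Put $C^i=C^{i-1}\circ T_i\in\mathcal C$.

On $C^i$ the method generates the same points $z_0,\dots,z_{k_i}$. At $z_{k_i}$ the constraint gradient has turned through a right angle, so now $\chi(z_{k_i})\ge\sqrt{0.81-0.25}>\frac12$.

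*Step 3: the limit.* Repeat Step 2 for $i=1,2,\dots$. Let $C^*$ equal $C^0\circ T_i$ on each $D_i$, and $C^0$ elsewhere. The discs accumulate only on the circle. The derivatives of $T_i$ of order $l\ge1$ are $O(d^{1-l})$, uniformly in $i$. Thus each derivative of $C^*$ is still $O(|y|^N)$ for every $N$, and $C^*\in\mathcal C$.

The functions $C^*$ and $C^i$ have the same values and derivatives at $z_0,\dots,z_{k_i}$. The run on $C^*$ therefore has $\chi(z_{k_i})>\frac12$ for every $i$, a contradiction. ∎

To apply this to Algorithm 3.1, take $H_k=0$, Cauchy components, and $x_0$ on the circle. For $C\in\mathcal C$, inequality (14) with $f_{\rm low}=0$ gives $g_k\le\frac12$. The iterates are then bounded and stay away from the origin, and (A1)–(A3) hold on a ball.

Theorem 5.4 gives $C_k\to0$, and its proof shows that the trial steps tend to zero. So $C$ tends to zero along all evaluation points. By Theorem 6.2, $\bar\chi_k\not\to0$ for some $C\in\mathcal C$. Hence Theorem 5.8 fails for $C^\infty$ data, even with bounded iterates.

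## 7 Concluding Remarks

For definable problems with bounded iterates, we have shown that a composite-step trust-region algorithm drives El-Alem's residual to zero at every evaluation point, at the rate $k^{-1/4}$. No constraint qualification or Łojasiewicz exponent enters. In polynomially bounded structures, convergence to zero persists for unbounded iterates.

The rates are asymptotic statements about each run. Their constants depend on when the merit values settle in one band, so they are not worst-case complexity bounds. We do not claim that the exponents are optimal.

The penalty parameter tends to infinity even on regular problems, and the cap (4) keeps the steps short. We have not tested the algorithm numerically. It remains open whether these guarantees can be combined with fast local convergence, and whether Theorem 6.2 extends to randomized methods.
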